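# A Short Proof of the Rate of Convergence of M-Estimators with Weakly Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the rate theorem of Caner (2006) for M-estimators. The data are stationary and β-mixing with polynomial exponent above $r/(r-1)$, $r>1$. The criterion functions have a finite $L_{2r}$ bracketing integral whose local version grows subquadratically, and the population criterion has a well separated, nondegenerate maximum. We chain along increasing lower brackets, so that every link is nonnegative and only its lower tail matters. No truncation, coupling or functional central limit theorem is needed. Two conditions left implicit in the original are made explicit: the optimization error must be $O_p(r_n^{-2})$, where $r_n$ is the rate, and the localizing distance must be locally dominated by the Euclidean one. Examples show that the statement is false if either is omitted.

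Keywords: Bracketing, Absolute regularity, Maximal inequality.

Short Title: Rates of M-Estimators.

MSC: primary 62F12, secondary 60E15.

## 1 Introduction

An M-estimator converges at the rate that balances the curvature of the population criterion against the local fluctuations of the sample criterion. Kim and Pollard (1990) and van der Vaart and Wellner (1996) developed this principle for independent observations. Caner (2006, Theorem 1) stated it for β-mixing observations, with the fluctuations measured by a bracketing integral. His proof takes a maximal inequality and a functional central limit theorem from Doukhan, Massart and Rio (1995), hereafter DMR. Nearly all of the work lies in those citations.

DMR first treat finitely many bounded functions, using the coupling of Berbee (1979) and Bernstein's inequality. They then chain with the adaptive truncation of Ossiander (1987), in which the chain is stopped at a level depending on both the function and the observation. Pollard (2002) gives the history of this device. The discarded parts are estimated with quantile functions, and a remainder involving the envelope is left over.

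Later work uses the same tools. Seo and Otsu (2018) apply the DMR inequality to cube root problems. Deb and Mukherjee (2024) use coupling to obtain bracketing bounds for bounded classes, including slow mixing rates. Dedecker, Kroll, Merlevède and Wendler (2026) carry adaptive truncation over to geometric strong mixing.

Our contribution is a proof that needs none of these tools. Truncation is used because a link of the chain may have heavy tails on both sides. If a function is approximated by the running maximum of its lower brackets, every link is nonnegative. The sample mean of such a link cannot fall far below its expectation, however heavy its upper tail is. Upper brackets handle the other direction. Nonnegativity also replaces coupling by one use of Hölder's inequality. The resulting maximal inequality holds for every sample size and has no remainder, so it yields both consistency and the rate.

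Several ingredients are borrowed. The light lower tail of nonnegative sums is classical; see Maurer (2003), and Eshima, Esposito and Paudice (2026) for recent one-sided bounds in terms of Rademacher complexity. Dyadic chaining, nested brackets and exponential supermartingales are standard. Alternating blocks go back to Bernstein and are used by Yu (1994). The covariance bound that we reprove is of the type due to Davydov (1968). The final division into shells is that of van der Vaart and Wellner (1996, Theorem 3.2.5). We have not found in earlier work the use of nonnegative links to remove truncation and coupling from the bracketing inequality.

Section 2 gives definitions. Section 3 states the main theorem and the two lemmas behind it. Section 4 treats $L^{2r}$ continuous functions and gives the two counterexamples. Section 5 concludes, and the Appendix contains all proofs. We write $\|\cdot\|$ for the Euclidean norm. Probabilities and expectations of nonmeasurable quantities are outer ones.

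## 2 Empirical Process Preliminaries

Let $W_1,W_2,\dots$ be a strictly stationary sequence in a Borel subset of a Euclidean space, and fix $r>1$. For a measurable real function $g$ write $Eg=Eg(W_1)$, $\|g\|_{2r}=(E|g|^{2r})^{1/(2r)}$ and
$$G_ng=n^{-1/2}\sum_{i=1}^n\big(g(W_i)-Eg\big).$$

**Definition 1 (Bracketing).** *An $\epsilon$ bracket is a set $\{f:l\le f\le u\}$ with $l,u\in L_{2r}$ and $\|u-l\|_{2r}<\epsilon$. The least number of $\epsilon$ brackets covering a class $\mathcal F$ is $N(\epsilon,\mathcal F)$, and*
$$J(\mathcal F)=\int_0^\infty\sqrt{\log N(\epsilon,\mathcal F)}\,d\epsilon .$$

Finitely many brackets fit inside a single one, formed from the minimum of their lower ends and the maximum of their upper ends. So if the integral converges at zero, then $N(D,\mathcal F)=1$ for some finite $D$, and $J(\mathcal F)<\infty$.

**Definition 2 (β-mixing).** *Let $X$ have law $Q$, and conditional law $Q_\omega$ given a σ-field $\mathcal B$. Put $\beta(\mathcal B,X)=E\sup_A|Q_\omega(A)-Q(A)|$, and*
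$$\beta(s)=\sup_k\beta\big(\sigma(W_1,\dots,W_k),(W_i)_{i\ge k+s}\big).$$

This is the standard equivalent of the definition by finite partitions (Bradley, 2007, Chapter 3). The numbers $\beta(s)$ are nonincreasing and at most one. Dependence enters our bounds only through
$$B=1+\sum_{s\ge1}\beta(s)^{1-1/r}.$$

## 3 Rate of Convergence of M-Estimators

Let $\Upsilon\subset\mathbb R^p$, and let $f_\tau=f(\cdot,\tau)$, $\tau\in\Upsilon$, be measurable real functions. As in Caner (2006), $\sigma>0$ is a fixed number with $\|f_\tau\|_{2r}\le\sigma$ for all $\tau$. Put
$$S_n(\tau)=\frac1n\sum_{i=1}^nf_\tau(W_i),\qquad S(\tau)=Ef_\tau ,$$
and let $\tau_0$ be the maximizer of $S$ specified in A.4 below. We consider any estimator with
$$S_n(\hat\tau_n)\ge S_n(\tau_0)-R_n,\qquad 0\le R_n=o_p(1).\tag{1}$$
This includes all near maximizers of $S_n$.

Let $d$ be a pseudometric on $\Upsilon$ such that, for some $K\ge1$,
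$$d(\tau,\tau_0)\le K\|\tau-\tau_0\|\quad\text{for all }\tau\text{ near }\tau_0 .\tag{2}$$
The Euclidean distance always qualifies. The pseudometric $\rho(\tau_1,\tau_2)=\|f_{\tau_1}-f_{\tau_2}\|_{2r}$ of Caner (2006) may be used whenever it satisfies (2). For $0<\delta\le\infty$ set
$$\mathcal M_\delta=\{f_\tau-f_{\tau_0}:d(\tau,\tau_0)<\delta\}.$$

**Assumption A.1.** *The sequence $(W_i)$ is strictly stationary, and $\beta(s)\le Cs^{-L}$ for some $C>0$ and $L>r/(r-1)$.*

**Assumption A.2.** *The class $\mathcal M_\infty$ has an envelope in $L_{2r}$.*

**Assumption A.3.** $\int_0^1\sqrt{\log N(\epsilon,\mathcal M_\infty)}\,d\epsilon<\infty$.

**Assumption A.4.** *For every $\eta>0$, $S(\tau_0)>\sup_{\|\tau-\tau_0\|\ge\eta}S(\tau)$.*

**Assumption A.5.** *The function $S$ is twice continuously differentiable on a neighborhood of $\tau_0$ in $\mathbb R^p$, and its Hessian at $\tau_0$ is nonsingular.*

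**Assumption A.6.** *There are $\alpha<2$, $\delta_0>0$ and $\psi:(0,\infty)\to[0,\infty)$ such that, on $(0,\delta_0]$, the ratio $\psi(\delta)/\delta^\alpha$ is nonincreasing and*
$$\psi(\delta)\ge\int_0^\sigma\sqrt{\log N(\epsilon,\mathcal M_\delta)}\,d\epsilon .\tag{3}$$

Caner imposes A.2 and A.3 on every $\rho$-ball. That is equivalent to our formulation, because $\rho\le2\sigma$. He takes equality in (3), while we also allow majorants. Assumption A.1 implies $B<\infty$.

The first lemma bounds the lower deviations of finitely many nonnegative functions, which need not be bounded.

**Lemma 1.** *Suppose $B<\infty$. Let $\mathcal G$ be a nonempty set of at most $N$ nonnegative functions with $\|g\|_{2r}\le\epsilon$. Then for every $n$,*
$$E\max_{g\in\mathcal G}(-G_ng)\le18B\epsilon\sqrt{\log N}.$$

Chaining turns this into a two-sided bound for a general class.

**Lemma 2.** *Suppose $B<\infty$, $0\in\mathcal F\subset L_{2r}$ and $J(\mathcal F)<\infty$. Then for every $n$,*
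$$E\sup_{f\in\mathcal F}|G_nf|\le288\,B\,J(\mathcal F).$$

**Definition 3 (Rate).** *A rate is a positive sequence $r_n$ with $r_n^2\psi(1/r_n)\le\sqrt n$ for all $n$.*

**Theorem 1.** *Suppose A.1–A.6, (1) and (2) hold, and let $r_n$ be a rate. Then*
$$\|\hat\tau_n-\tau_0\|=O_p(1)\,\big(r_n^{-1}+R_n^{1/2}\big).$$
*In particular, for exact maximizers, and more generally whenever $R_n=O_p(r_n^{-2})$,*
$$r_n(\hat\tau_n-\tau_0)=O_p(1).$$

**Remarks.**

1. The printed statement in Caner (2006) takes $d=\rho$ without mentioning (2), and asks only for $R_n=o_p(1)$. Read literally it is false on each count, as Propositions 1 and 2 show. Both missing conditions are hypotheses of Theorem 3.2.5 of van der Vaart and Wellner (1996), which his proof invokes. That theorem requires $R_n=O_p(r_n^{-2})$ and $S(\tau_0)-S(\tau)\ge c\,d(\tau,\tau_0)^2$ near $\tau_0$. Under A.5 the latter is equivalent to (2). So we assume nothing beyond what the original argument needs.

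2. The rate argument uses the maximal inequality at radii that shrink with $n$. Lemma 2 allows this directly, since it holds for all $n$ with a constant independent of the class.

3. Assumption A.1 is used only through $B<\infty$, and A.2 follows from A.3.

4. For independent data the argument is shorter still. If $g\ge0$ and $\lambda\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\geq 0$ gives $Ee^{\lambda(Eg-g)}\le e^{\lambda^2Eg^2/2}$. Hence Lemma 1 holds in the $L_2$ norm with $\sqrt2$ in place of $18B$. The proof of Lemma 2 then gives the classical $L_2$ bracketing inequality, with constant $16\sqrt2$.

## 4 Classes of Functions and Examples

### 4.1 $L^{2r}$ continuous functions

The following condition, taken from Andrews (1993), makes the rate explicit.

**Definition 4.** *The family $(f_\tau)$ is $L^{2r}$ continuous with exponent $\nu\in(0,1]$ if $\Upsilon$ is bounded and there are $C_1,u_0>0$ with the following property. For each $\tau\in\Upsilon$ and $0<u\le u_0$, some $F_{\tau,u}$ with $\|F_{\tau,u}\|_{2r}\le C_1u^\nu$ dominates $|f_{\tau_1}-f_\tau|$ for all $\|\tau_1-\tau\|<u$.*

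**Theorem 2.** *Suppose $(f_\tau)$ is $L^{2r}$ continuous with exponent $\nu$, that A.1, A.4 and A.5 hold, and that (1) holds with $R_n=O_p(n^{-1/(2-\nu)})$. Then*
$$n^{1/(4-2\nu)}(\hat\tau_n-\tau_0)=O_p(1).$$

**Remark.** This is the rate in Theorem 2 of Caner (2006). Here the exponent is computed in $L_{2r}$, with the same $r$ as in A.1. Indicator criteria typically have $\nu=1/(2r)$ in this norm, so we do not claim the cube root rate for them. For that rate under geometric mixing, see Seo and Otsu (2018).

### 4.2 Two counterexamples

In both examples the data are independent, $\Upsilon=(-1,1)$, $\tau_0=0$, $\sigma=1$, $d=\rho$, and $\psi$ equals the integral in (3). Thus both lie within the printed setting of Caner (2006). The first shows that the term $R_n^{1/2}$ cannot be removed from Theorem 1.

**Proposition 1.** *Let $f_\tau\equiv-\tau^2$. Then A.1–A.6 and (2) hold, and a positive multiple of $\sqrt n$ is a rate. The estimator $\hat\tau_n=n^{-1/4}/2$ maximizes $S_n$ up to $o(1)$, but $\sqrt n\,\hat\tau_n\to\infty$.*

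The second shows that (2) cannot be omitted, even for exact maximizers.

**Proposition 2.** *Let $W=(U,\xi)$, where $U$ is uniform on $(0,1)$, $\xi\in\{-1,1\}$ and $E[\xi\mid U]=-U$. Let $f_\tau(W)=\xi1_{\{U\le|\tau|\}}$. Then A.1–A.6 hold, and a positive multiple of $\sqrt n$ is a rate. Exact maximizers of $S_n$ exist, but no sequence of them satisfies $\sqrt n\,\hat\tau_n=O_p(1)$.*

## 5 Conclusion

With its two implicit conditions stated, Caner's rate theorem follows from a lower tail bound for nonnegative functions, a monotone chain and the usual shell argument. We have worked in the $L_{2r}$ norm of that theorem. The results of DMR for their finer, mixing-dependent norm are not reproved here, and it would be natural to try the same chain on them.

## Appendix

**Proof of Lemma 1.** By scaling take $\epsilon=1$, and put $H=\log N$. If $N=1$ the expectation is zero. If $H>n$, use $-G_ng\le\sqrt n\,Eg\le\sqrt H$. So assume $\log2\le H\le n$.

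*Step 1: the effect of conditioning.* Let $\mathcal B=\sigma(W_1,\dots,W_k)$, and let $X$ be a vector of observations with indices at least $k+s$. In the notation of Definition 2, the measure $(Q-Q_\omega)^+$ has a $Q$-density with values in $[0,1]$. Its total mass $b$ is $\mathcal B$-measurable, and $Eb\le\beta(s)$. For every $h\ge0$ in $L_{2r}(Q)$, Hölder's inequality gives
$$Eh(X)-E[h(X)\mid\mathcal B]\le\int h\,d(Q-Q_\omega)^+\le\|h(X)\|_{2r}\,b^{1-1/(2r)}.\tag{4}$$
The variable $b$ does not depend on $h$.

The usual covariance bound follows. For $g\in\mathcal G$, the variable $T=E[g(W_{1+s})\mid W_1]-Eg$ is centered, and $\|T\|_{2r}\le2$. By (4) and Jensen's inequality, $\|T\|_1=2ET^-\le2\beta(s)^{1-1/(2r)}$. With $\theta=(2r-2)/(2r-1)$, Hölder's inequality yields
$$\operatorname{Cov}\big(g(W_1),g(W_{1+s})\big)\le\|T\|_{2r/(2r-1)}\le\|T\|_1^{\theta}\|T\|_{2r}^{1-\theta}\le2\beta(s)^{1-1/r}.$$
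Hence a sum of at most $q$ consecutive terms $g(W_i)$ has variance at most $4Bq$.

*Step 2: one block.* Let $q=\lceil\sqrt{n/H}\rceil$ and $m=\lceil n/q\rceil$, so that $q\le2\sqrt{n/H}$ and $m\le2\sqrt{nH}$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_m$ of length $q$, the last possibly shorter. For $g\in\mathcal G$ put
$$Y_j=\frac1q\sum_{i\in I_j}g(W_i),\qquad Z_j=Z_j(g)=EY_j-Y_j .$$
Then $Y_j\ge0$ and $\|Y_j\|_{2r}\le1$, so $Z_j\le1$. Since $e^z\le1+z+z^2$ for $z\le1$, Step 1 gives $Ee^{Z_j}\le1+4B/q$.

Let $\mathcal B_j$ be generated by the observations in $I_1,\dots,I_{j-2}$. Let $b_j$ be the variable in (4) for the $j$th block given $\mathcal B_j$. For $j\le2$ the σ-field is trivial and $b_j=0$. Apply (4) to
$$h=e^{EY_j}-e^{Z_j}=e^{EY_j}(1-e^{-Y_j})\in[0,3Y_j].$$
This gives
$$E[e^{Z_j}\mid\mathcal B_j]\le1+a_j\le e^{a_j},\qquad a_j=\frac{4B}q+3b_j^{1-1/(2r)}.\tag{5}$$
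The variable $a_j$ is $\mathcal B_j$-measurable and is the same for every $g$. Also $Ea_j\le7B/q$, because $Eb_j^{1-1/(2r)}\le\beta(q)^{1-1/r}\le B/q$ by the monotonicity of $\beta$.

*Step 3: all blocks.* Let $\sum'$ denote the sum over the odd $j$, or the sum over the even $j$. Successive conditioning with (5) gives $E\exp\sum'(Z_j(g)-a_j)\le1$. By Jensen's inequality,
$$E\max_g{\sum}'\big(Z_j(g)-a_j\big)\le\log\sum_gE\exp{\sum}'\big(Z_j(g)-a_j\big)\le H.$$
Add the odd and even bounds. Since $-G_ng=qn^{-1/2}\sum_jZ_j(g)$,
$$E\max_g(-G_ng)\le\frac{2Hq+7Bm}{\sqrt n}\le(4+14B)\sqrt H\le18B\sqrt H.\qquad\blacksquare$$

**Proof of Lemma 2.** Choose $D$ with $N(D,\mathcal F)=1$. For $k\ge0$ put $\epsilon_k=2^{-k}D$, and fix a cover of $\mathcal F$ by $N_k=N(\epsilon_k,\mathcal F)$ brackets of size less than $\epsilon_k$. For each $f\in\mathcal F$ choose a bracket containing $f$ in the $k$th cover, and call its lower end $l_k(f)$. Define
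$$\pi_kf=\max\{l_0(f),\dots,l_k(f)\}.$$
Then $\pi_0f=l_0$ does not depend on $f$, and
$$\pi_0f\le\pi_1f\le\dots\le f,\qquad\|f-\pi_kf\|_{2r}\le\epsilon_k .$$
So the links $\pi_kf-\pi_{k-1}f$ are nonnegative and have norm at most $\epsilon_{k-1}$. As $f$ varies they form a set $\mathcal G_k$ of at most $N_1\cdots N_k$ functions.

For any $m\ge 1$ the remainder $f-\pi_mf$ is also nonnegative, so $-G_n(f-\pi_mf)\le\sqrt n\,\epsilon_m$. Therefore
$$\sup_{f\in\mathcal F}(-G_nf)\le-G_nl_0+\sum_{k=1}^m\max_{g\in\mathcal G_k}(-G_ng)+\sqrt n\,\epsilon_m .$$
The right side is measurable, and $EG_nl_0=0$. Take expectations, apply Lemma 1 and let $m\to\infty$:
$$E\sup_{f\in\mathcal F}(-G_nf)\le18B\sum_{k\ge1}\epsilon_{k-1}\sum_{j=1}^k\sqrt{\log N_j}=72B\sum_{j\ge1}\epsilon_j\sqrt{\log N_j}\le144B\,J(\mathcal F).$$
The last step uses $N(\epsilon,\mathcal F)\ge N_j$ on $(\epsilon_j/2,\epsilon_j]$.

The same bound holds for $-\mathcal F$, which has the same bracketing numbers. Both suprema are nonnegative because $0\in\mathcal F$, so their sum dominates $\sup_f|G_nf|$. $\blacksquare$

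**Proof of Theorem 1.** Put $\Delta_n(\delta)=n^{-1/2}\sup_{g\in\mathcal M_\delta}|G_ng|$ and $e_n=\|\hat\tau_n-\tau_0\|$. By (1),
$$S(\tau_0)-S(\hat\tau_n)\le\Delta_n(\delta)+R_n\quad\text{whenever }d(\hat\tau_n,\tau_0)<\delta.\tag{6}$$
By A.3 and Lemma 2, $E\Delta_n(\infty)=O(n^{-1/2})$. So (6) with $\delta=\infty$, together with A.4, gives $e_n=o_p(1)$.

Choose $D\ge\sigma$ with $N(D,\mathcal M_\infty)=1$. The integrand of $J(\mathcal M_\delta)$ is nonincreasing and vanishes beyond $D$. Hence $J(\mathcal M_\delta)\le(D/\sigma)\psi(\delta)$ for $\delta\le\delta_0$. With $A=288BD/\sigma$, Lemma 2 gives
$$E\Delta_n(\delta)\le A\psi(\delta)/\sqrt n\qquad(n\ge1,\ 0<\delta\le\delta_0).\tag{7}$$

By A.4 and A.5, the gradient of $S$ vanishes at $\tau_0$ and the Hessian there is negative definite. Choose $c>0$ and $0<\eta\le\delta_0/(2K)$ so that, for $\|\tau-\tau_0\|<\eta$, both (2) and $S(\tau_0)-S(\tau)\ge2c\|\tau-\tau_0\|^2$ hold.

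For $j\ge0$ let $t_j=2^j/r_n$, and consider the event
$$\{t_j\le e_n<\min(2t_j,\eta),\ \ R_n\le ce_n^2\}.$$
It is empty unless $t_j<\eta$, in which case $1/r_n\le2Kt_j\le\delta_0$. On this event (6) gives $\Delta_n(2Kt_j)\ge ct_j^2$. By Markov's inequality, (7), A.6 and Definition 3, its probability is at most
$$\frac{A\psi(2Kt_j)}{ct_j^2\sqrt n}\le\frac{A(2K)^\alpha}{c}\,2^{-j(2-\alpha)}\,\frac{r_n^2\psi(1/r_n)}{\sqrt n}\le\frac{A(2K)^\alpha}{c}\,2^{-j(2-\alpha)}.$$
Summing over $j\ge j_0$,
$$P\Big(e_n\ge2^{j_0}r_n^{-1}+\sqrt{R_n/c}\Big)\le P(e_n\ge\eta)+\frac{A(2K)^\alpha}{c}\sum_{j\ge j_0}2^{-j(2-\alpha)}.$$
The first term tends to zero as $n\to\infty$. The second does not depend on $n$, and tends to zero as $j_0\to\infty$ because $\alpha<2$. $\blacksquare$

**Proof of Theorem 2.** Take $d$ Euclidean, and let $u\le\min(\delta,u_0)$. A maximal $u$-separated subset of $\{\tau\in\Upsilon:\|\tau-\tau_0\|<\delta\}$ has at most $(3\delta/u)^p$ points. The brackets with ends $f_\tau-f_{\tau_0}\pm F_{\tau,u}$ at these points cover $\mathcal M_\delta$. Thus
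$$N(3C_1u^\nu,\mathcal M_\delta)\le(3\delta/u)^p.$$
Taking $\delta$ larger than the diameter of $\Upsilon$ gives A.3, and hence A.2.

For $\delta\le u_0$, the single bracket with ends $\pm F_{\tau_0,\delta}$ covers $\mathcal M_\delta$. Therefore
$$J(\mathcal M_\delta)\le3C_1\delta^\nu\int_0^1\sqrt{p\log(3x^{-1/\nu})}\,dx=:C_2\delta^\nu .$$
Apply Theorem 1 with $\psi(\delta)=C_2\delta^\nu$, $\alpha=\nu$ and $r_n=(\sqrt n/C_2)^{1/(2-\nu)}$. $\blacksquare$

**Proof of Proposition 1.** Here $\rho(\tau,0)=\tau^2$, so (2) holds. For $\delta\le1$ the class $\mathcal M_\delta$ consists of the constants in $(-\delta,0]$, and $\mathcal M_\infty=\mathcal M_1$. Hence $N(\epsilon,\mathcal M_\delta)=\lceil\delta/\epsilon\rceil$ for $\delta\le1$ and almost every $\epsilon$. It follows that $\psi(\delta)=c_1\min(\delta,1)$ with $0<c_1<\infty$.

Thus A.3 and A.6 hold, with $\alpha=3/2$, and $\sqrt n/c_1$ is a rate. The other assumptions are immediate. Finally, $\sup S_n-S_n(\hat\tau_n)=n^{-1/2}/4$, while $\sqrt n\,\hat\tau_n=n^{1/4}/2$. $\blacksquare$

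**Proof of Proposition 2.** We have $S(\tau)=-\tau^2/2$ and $|f_\tau|\le1$, so A.1, A.2, A.4 and A.5 hold. For $0\le s<t<1$, the smallest bracket containing $f_s$ and $f_t$ has size $(t-s)^{1/(2r)}$, and it contains every $f_v$ with $s\le v\le t$. For $\delta\le1$ we have $\mathcal M_\delta=\{f_t:0\le t<\delta^{2r}\}$. Hence $N(\epsilon,\mathcal M_\delta)=\lceil(\delta/\epsilon)^{2r}\rceil$ for almost every $\epsilon$.

It follows that $\psi(\delta)=c_2\min(\delta,1)$ with $0<c_2<\infty$. So A.3 and A.6 hold, and $\sqrt n/c_2$ is a rate. Exact maximizers exist because $S_n$ takes finitely many values.

Fix $M>0$. We have $nS_n(\tau)\le\sum_i(\xi_i+U_i)1_{\{U_i\le|\tau|\}}$. Given $U_1,\dots,U_n$, the variables $\xi_i+U_i$ are independent and centered, with variance at most one. Apply Kolmogorov's inequality conditionally, in increasing order of the $U_i$, and take expectations:
$$P\Big(\sup_{|\tau|\le M/\sqrt n}nS_n(\tau)\ge n^{1/3}\Big)\le\frac{M\sqrt n}{n^{2/3}}\to0.$$

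On the other hand, $nS_n(n^{-1/3})$ is a sum of independent variables bounded by one. Its mean is $-n^{1/3}/2$ and its variance is asymptotic to $n^{2/3}$. By Lindeberg's theorem, it exceeds $n^{1/3}$ with probability tending to $1-\Phi(3/2)$, where $\Phi$ is the standard normal distribution function. So any sequence of exact maximizers satisfies
$$\liminf_nP(\sqrt n\,|\hat\tau_n|>M)\ge1-\Phi(3/2)>0\quad\text{for every }M.\qquad\blacksquare$$
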